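# A WELCH–PEERS THEOREM FOR THE PROPORTIONAL HAZARD MODEL

Claude

*Autonomous unpublished manuscript*

We study the frequentist accuracy of credible bounds in the proportional hazard model with right censoring, bounded covariates, finite follow-up and a continuous baseline. The priors include beta, gamma and Dirichlet processes and their bounded smooth tilts. Consider a smooth functional whose efficient influence function satisfies Cramér's condition. We show that its studentized posterior and sampling distributions differ only by an explicit shift of order $n^{-1/2}$, up to an error $O(n^{-1+\varepsilon})$. For censoring that is independent of the covariates and continuous before the end of the study, we construct priors that remove the shift and depend on neither the data nor $n$. These are proper priors for hazard ratios and survival probabilities, valid on a prescribed bounded range of parameters. For the coefficient of a single covariate we also give an explicit improper prior of Jeffreys type, which needs no such range.

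## 1. Introduction

The Bayesian analysis of Cox's model [4] with neutral to the right priors was developed by Kalbfleisch [10], Hjort [8] and Kim and Lee [12]. Kim [11] proved its Bernstein–von Mises theorem, so that credible intervals have the correct coverage in the limit. Theorems of this kind for priors on the hazard rate were obtained later by Castillo [2] and Ning and Castillo [13].

Such a theorem does not distinguish one prior from another, nor a credible interval from a Wald interval. In parametric models the distinction appears at the next order. Welch and Peers [19] showed that one-sided credible bounds for a scalar parameter typically have coverage error of order $n^{-1/2}$, and that Jeffreys' prior reduces it to $O(n^{-1})$. With finitely many nuisance parameters, these *matching* priors solve a first-order partial differential equation [5, 14, 18].

Less is known when the nuisance parameter is a function. Cheng and Kosorok [3] and Yang, Cheng and Dunson [21] bound the error of the normal approximation, for the profile sampler and for semiparametric posteriors, respectively. Their bounds are no smaller than $n^{-1/2}$, which is the order at issue here. For one-sample problems, Weng [20] and James [9] studied second-order properties of Bayesian and weighted bootstraps, and Fang and Mukerjee [6] studied matching for empirical likelihoods. On the frequentist side, Gu [7] gave an Edgeworth expansion for Cox's estimator; see also Pierce and Bellio [15]. We know of no coverage expansion, and no matching prior, for a full posterior in the Cox model.

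In this paper we obtain both. Under the assumptions of Section 3, the posterior $\alpha$-quantile $q_\alpha$ of a smooth functional $\psi$ of the coefficients and the baseline satisfies
$$\Pr(\psi_0\le q_\alpha)=\alpha+n^{-1/2}\Delta\,\phi(z_\alpha)+O(n^{-1+\varepsilon}).$$
The constant $\Delta$ is explicit and does not depend on $\alpha$. Hence equal-tailed intervals have error $O(n^{-1+\varepsilon})$ for all the priors considered, and $\Delta=0$ is the Welch–Peers equation of the model.

For a skewed scalar covariate, we show that no prior in our class on the coefficient and the baseline alone solves this equation for all censoring distributions. This is a second-order relative of the phenomenon of Robins and Ritov [16]. When censoring is independent of the covariates and continuous before the end of the study, we solve the equation by letting the prior link these parameters to the unknown censoring and covariate distributions.

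The usual parametric proof averages the coverage over auxiliary priors. That route is not directly available, because our priors live on discrete baselines while the true baseline is continuous. Instead we (i) represent the posterior, up to a total variation error of about $n^{-1}$, by independent normal, exponential and gamma variables, and (ii) apply one Edgeworth lemma both to this representation and to the estimator. The two third cumulants coincide. The matching priors are then found by integrating along least favorable curves.

Section 2 describes the priors. Section 3 states the results and Section 4 proves them, using two lemmas that are proved in the Appendix.

## 2. Neutral to the right priors and their tilts

A survival time $X$ with covariate $Z\in R^p$ satisfies
$$\Pr(X>t\mid Z)=\exp\{-e^{\beta^TZ}\Lambda(t)\}.$$
The data $\mathcal D_n$ are $n$ independent copies of $D=(T,\delta,Z)$. Here $T=\min(X,C)$, $\delta=1\{X\le C\}$, and $C\le\tau$ is a censoring time. We regard $\theta=(\beta,\Lambda)$ as a point of $\mathbb B=R^p\times D[0,\tau]$ with the supremum norm.

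Put $Y(t)=1\{T\ge t\}$, $w_i(\beta)=e^{\beta^TZ_i}$ and $\mathcal F=\{i:\delta_i=1\}$, and let
$$S(t,\beta)=\sum_{j=1}^nY_j(t)w_j(\beta),\qquad S_i(\beta)=S(T_i,\beta).$$

Under the prior $\Pi_0$, $\beta$ has density $\pi$. Independently, $\Lambda$ is an increasing pure jump process with independent increments and Lévy measure
$$\nu(dt,dy)=k(t)\,u_t(y)\,y^{-1}\,dy\,dt .$$
The posterior was found in [12]. The following is Theorem 2.1 of [11], written in terms of the jumps of $\Lambda$.

**Theorem 2.1.** *Suppose that the failure times are distinct. Given $\beta$ and $\mathcal D_n$, the process $\Lambda$ is the sum of a process with Lévy measure $e^{-S(t,\beta)y}\nu(dt,dy)$ and of independent jumps at $T_i$, $i\in\mathcal F$, with densities*
$$m_i(\beta)^{-1}e^{-S_i(\beta)y}\,(e^{w_i(\beta)y}-1)\,u_{T_i}(y)/y .$$
*Here $m_i(\beta)$ is the normalizing constant. The posterior density of $\beta$ is proportional to $\pi(\beta)e^{-\rho_n(\beta)}\prod_{i\in\mathcal F}m_i(\beta)$, where $\rho_n(\beta)=\iint(1-e^{-S(t,\beta)y})\,\nu(dt,dy)$.*

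We consider the larger class of priors
$$\Pi(d\theta)\propto e^{\omega(\theta)}\,\Pi_0(d\theta).\tag{1}$$
Their posterior is that of Theorem 2.1, multiplied by $e^\omega$ and normalized.

Let $\mathbf 1_t=(0,1_{[t,\tau]})\in\mathbb B$, and let $L$ be a bounded linear functional on $\mathbb B$. The function $t\mapsto L(\mathbf 1_t)$ has variation at most $\|L\|$. Approximation by step functions shows that $L(0,A)=\int L(\mathbf 1_t)\,dA(t)$ whenever $A$ has bounded variation and $A(0)=0$.

## 3. Main results

Let $\theta_0=(\beta_0,\Lambda_0)$ be the true parameter. Primes denote Fréchet derivatives, taken at $\theta_0$ unless indicated otherwise, and $\nabla$ denotes the gradient in $\beta$. Put $w=e^{\beta_0^TZ}$ and
$$M(t)=\delta1\{T\le t\}-\int_0^tYw\,d\Lambda_0,\qquad s(t)=\mathrm E\{Y(t)w\},\qquad e(t)=\mathrm E\{ZY(t)w\}/s(t),$$
$$\tilde Z=Z-e(t),\qquad V(t)=\mathrm E\{\tilde Z\tilde Z^TY(t)w\}/s(t).$$
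For bounded functions of $(t,Z)$ define
$$\langle f\rangle=\mathrm E\int_0^\tau fYw\,d\Lambda_0,\qquad \ell_f=\int_0^\tau f\,dM,\qquad K(f_1,f_2)=-\Big\langle f_2\,w\int_0^tf_1(u,Z)\,d\Lambda_0(u)\Big\rangle .$$
Note that $\langle f\tilde Z\rangle=0$ if $f$ depends only on $t$. The information matrix is $I=\langle\tilde Z\tilde Z^T\rangle$. We assume the following throughout.

(A1) $\Lambda_0$ is continuous and $0<\Lambda_0(\tau)<\infty$.

(A2) $C$ and $X$ are independent given $Z$, and $\Pr(C=\tau)>0$.

(A3) $Z$ is bounded and $I$ is positive definite.

The conditions on the prior (1) are as follows.

(C1) $k$ is positive and bounded. For a bounded function $r$, we have $u_t(y)=1-r(t)y+O(y^2)$ uniformly in $t\le\tau$ and $y\le1$. Also, $\sup_t\int_1^\infty u_t(y)y^{-1}dy<\infty$.

(C2) $\log\pi$ is twice continuously differentiable near $\beta_0$. The function $\omega$ is bounded and measurable, and $\omega(\theta_0+x)=\omega(\theta_0)+\omega'(x)+O(\|x\|^2)$.

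**Example 1.** Let the concentration $c(t)$ be bounded away from zero and infinity, and let the prior hazard rate $\lambda^*(t)$ be positive and bounded. The gamma process satisfies (C1) with $k=c\lambda^*$, $u_t(y)=e^{-cy}$ and $r=c$. The beta process satisfies it with $k=c\lambda^*$, $u_t(y)=ye^{-cy}/(1-e^{-y})$ and $r=c-1/2$. The Dirichlet process is a special beta process.

Let $\psi$ be a real measurable functional of $\theta$, and let $\psi_0=\psi(\theta_0)$. We view elements of $\mathbb B$ as functions on the disjoint union of $\{1,\dots,p\}$ and $[0,\tau]$.

(B1) $\psi$ is three times continuously differentiable near $\theta_0$, and $\psi''(x_1,x_2)$ is the integral of $x_1\otimes x_2$ against a finite signed measure.

Define
$$g(t)=\psi'(\mathbf 1_t),\qquad b=I^{-1}\Big(\nabla\psi-\int ge\,d\Lambda_0\Big),\qquad \zeta=g/s,\qquad\eta=\zeta-b^Te,$$
$$h=b^T\tilde Z+\zeta=b^TZ+\eta,\qquad\sigma^2=\langle h^2\rangle,\qquad x_h=\Big(b,\int_0^\cdot\eta\,d\Lambda_0\Big).$$
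Thus $\ell_h$ is the efficient influence function, $x_h$ is the least favorable direction, and $\psi'(x_h)=\sigma^2$.

(B2) $\limsup_{|t|\to\infty}|\mathrm Ee^{it\ell_h}|<1$. In particular, $\sigma>0$.

**Example 2.** Condition (B1) holds for the log hazard ratio $z^T\beta$. If $\Lambda_0(t_0)>0$, it also holds for $z^T\beta+\log\Lambda(t_0)$, which is a monotone function of a survival probability.

To check (B2), suppose that $C$ is independent of $Z$, and let $H$ be the law of $Z$. Then $e(t)=\mathsf e(\beta_0,\Lambda_0(t))$, where
$$\mathsf e(\beta,y)=\frac{\int z\,e^{\beta^Tz}\exp(-ye^{\beta^Tz})\,dH(z)}{\int e^{\beta^Tz}\exp(-ye^{\beta^Tz})\,dH(z)}.\tag{2}$$
Suppose that $b\ne0$ and that $g=0$ on an interval of positive $\Lambda_0$-measure. For a failure in this interval put $y=\Lambda_0(T)$. Up to a function of $Z$, $\ell_h$ then equals $f(y)-w\int_0^yf$, where $f(y)=b^T\{Z-\mathsf e(\beta_0,y)\}$ is bounded and analytic on $(0,\infty)$. This expression is constant only if $f'=wf$, which forces $f\equiv0$. By (A3), $f\not\equiv0$ with positive probability. So the law of $\ell_h$ has an absolutely continuous component, and (B2) holds.

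This covers $z^T\beta$ for every $z\neq0$. It covers $z^T\beta+\log\Lambda(t_0)$ if $0<\Lambda_0(t_0)<\Lambda_0(\tau)$ and $z\ne\int_0^{t_0}e\,d\Lambda_0/\Lambda_0(t_0)$.

Let $\hat\beta$ maximize $l_n(\beta)=\sum_{\mathcal F}\log\{w_i(\beta)/S_i(\beta)\}$, and put $J(\beta)=-\nabla^2l_n(\beta)/n$. Let
$$\hat\Lambda_\beta(t)=\sum_{i\in\mathcal F,\,T_i\le t}1/S_i(\beta),\qquad\hat\Lambda=\hat\Lambda_{\hat\beta},\qquad\hat\theta=(\hat\beta,\hat\Lambda),\qquad\hat\psi=\psi(\hat\theta).$$
With $\hat e=\nabla\log S(\cdot,\hat\beta)$, $\hat g(t)=\psi'_{\hat\theta}(\mathbf 1_t)$ and $\hat c=\nabla\psi(\hat\theta)-\int\hat g\hat e\,d\hat\Lambda$, the usual variance estimator is
$$\hat\sigma^2=\hat c^TJ(\hat\beta)^{-1}\hat c+n\sum_{i\in\mathcal F}\hat g(T_i)^2/S_i(\hat\beta)^2 .$$
These statistics may be given arbitrary values when they are undefined.

Let $\mathbb X=(\xi_0,W_0-\xi_0^T\int_0^\cdot e\,d\Lambda_0)$ be the Gaussian limit found in [11]. Here $\xi_0\sim N(0,I^{-1})$, and $W_0$ is an independent Gaussian martingale with variance function $\int_0^\cdot d\Lambda_0/s$. With $\lambda=\tilde Z^TI^{-1}\tilde Z$, set
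$$a=\psi''(x_h,x_h)+\int g\eta^2d\Lambda_0,\qquad K_1=\sum_{j,l}(I^{-1})_{jl}K(\tilde Z_j,h\tilde Z_l),$$
$$B=\tfrac12\Big\{\mathrm E\psi''(\mathbb X,\mathbb X)+\int g\,e^TI^{-1}e\,d\Lambda_0-\langle h\lambda\rangle\Big\},$$
$$P=b^T\nabla\log\pi(\beta_0)+\omega'(x_h)+\int\eta\,(k\,dt-r\,d\Lambda_0)+\tfrac12\langle wh/s\rangle .$$
Only $P$ depends on the prior. Finally, let
$$\mu_1=\frac{B+P}\sigma,\qquad\mu_2=\frac{K_1-B}{\sigma}+\frac{2a-\langle h^3\rangle-K(h,h^2)}{2\sigma^3},\qquad\gamma=\frac{3a-\langle h^3\rangle}{\sigma^3},$$
$$\Psi_n(x;\mu)=\Phi(x)-n^{-1/2}\phi(x)\{\mu+\gamma(x^2-1)/6\},$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density.

We write $U_n=O_*(a_n)$ if $\Pr(|U_n|>n^\varepsilon a_n)=O(n^{-N})$ for all $\varepsilon,N>0$. Constants may depend on the true distribution. The first theorem expands the posterior.

**Theorem 3.1.** *Under* (B1), (B2), (C1) *and* (C2),
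$$\sup_x\big|\Pi\{\sqrt n(\psi-\hat\psi)/\hat\sigma\le x\mid\mathcal D_n\}-\Psi_n(x;\mu_1)\big|=O_*(n^{-1}).$$
*The bound also holds for the supremum over any family of tilts for which $\sup|\omega|$, $\|\omega'\|$ and the constant in* (C2) *are bounded.*

The sampling distribution has an expansion with the same skewness.

**Theorem 3.2.** *Under* (B1) *and* (B2), *for every $\varepsilon>0$,*
$$\sup_x\big|\Pr\{\sqrt n(\psi_0-\hat\psi)/\hat\sigma\le x\}-\Psi_n(x;\mu_2)\big|=O(n^{-1+\varepsilon}).$$

Together they give the main theorem. Let $q_\alpha$ be the posterior $\alpha$-quantile of $\psi$, and let $z_\alpha=\Phi^{-1}(\alpha)$.

**Theorem 3.3.** *Under* (B1), (B2), (C1) *and* (C2), *for all $0<\alpha<1$ and $\varepsilon>0$,*
$$\Pr(\psi_0\le q_\alpha)=\alpha+n^{-1/2}\Delta\,\phi(z_\alpha)+O(n^{-1+\varepsilon}),\qquad\Delta=\mu_1-\mu_2 .$$
*Hence equal-tailed credible intervals have coverage error $O(n^{-1+\varepsilon})$. One-sided bounds have this accuracy for every $\varepsilon$ if and only if $\Delta=0$.*

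**Proof.** Inversion of the expansion in Theorem 3.1 gives
$$\sqrt n(q_\alpha-\hat\psi)/\hat\sigma=z_\alpha+n^{-1/2}\{\mu_1+\gamma(z_\alpha^2-1)/6\}+O_*(n^{-1}).$$
Substitute this in Theorem 3.2. For an equal-tailed interval, the two terms of order $n^{-1/2}$ cancel because $\phi$ is even. □

**Remark.** The term $\frac12\langle wh/s\rangle$ in $P$ does not involve the Lévy measure, so it remains however vague the prior is. By (6) below, it reflects a second-order difference between the integrated likelihood and the partial likelihood.

The next result shows what a matching prior has to depend on.

**Theorem 3.4.** *Let $p=1$, $\psi=\beta$ and $\beta_0=0$, and let $C$ be independent of $Z$. Let $Z$ have mean $\bar z$ and central moments $\kappa_2,\kappa_3$, and put $A=\Lambda_0(C)$. Under* (C1) *and* (C2),
$$\frac\Delta\sigma=(\log\pi)'(0)+\omega'(1,-\bar z\Lambda_0)+\bar z\int(r\,d\Lambda_0-k\,dt)-\frac{\kappa_3}{2\kappa_2}\,\frac{\mathrm E(Ae^{-A})}{\mathrm E(1-e^{-A})}.\tag{3}$$
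*Suppose that $\kappa_3\neq0$, as in a two-arm trial with unequal allocation.*

(i) *For a given law of $C$, no such prior with $\omega=0$ has $\Delta=0$ for all $\Lambda_0$.*

(ii) *For a given $\Lambda_0$, no such prior has $\Delta=0$ for all laws of $C$.*

We therefore treat the law $G$ of $C$ and the law $H$ of $Z$ as unknown parameters too. In addition to (A1)–(A3), we assume the following.

(A4) $C$ is independent of $Z$, its law has no atom in $[0,\tau)$, and $|Z|\le R$ for a known $R$.

Let $\Pi_1$ be the following prior on $(G,H)$. On $[0,\tau)$, $-\log(1-G)$ is a gamma process with $k=r=1$, and the remaining mass of $G$ is placed at $\tau$. Independently, $H$ is a Dirichlet process on $\{|z|\le R\}$ with uniform base measure.

**Theorem 3.5.** *Fix $R$ and $z\ne0$, and let $\psi$ be $z^T\beta$ or $z^T\beta+\log\Lambda(t_0)$. There is a proper prior on $(\beta,\Lambda,G,H)$, depending on neither $n$ nor the data, such that*
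$$\Pr(\psi_0\le q_\alpha)=\alpha+O(n^{-1+\varepsilon})\qquad\text{for all }0<\alpha<1,\ \varepsilon>0,\tag{4}$$
*at every true distribution that satisfies* (A1)–(A4), (B2) *and*
$$|\beta_0|\le R,\qquad\Lambda_0(\tau)\le R,\qquad\|I^{-1}\|\le R,\qquad\Pr(C=\tau)\ge1/R.$$
*For the second functional we also require $\Lambda_0(t_0)\ge1/R$.*

The case $z=0$ of the second functional is reached by moving the origin of the covariates.

For one covariate there is an explicit solution that needs no bounds on the parameters. With $\mathsf e$ as in (2), extend the information to all $\Lambda$ by
$$\mathcal I=\int\!\!\int_0^{\Lambda(c)}\!\!\int\{z-\mathsf e(\beta,y)\}^2e^{\beta z}\exp(-ye^{\beta z})\,dH(z)\,dy\,dG(c).$$
For each $t$, let $u\mapsto\Lambda^u(t)$ solve the scalar equation
$$\partial_u\Lambda^u(t)=-\int_0^{\Lambda^u(t)}\mathsf e(u,y)\,dy,\qquad\Lambda^\beta(t)=\Lambda(t).$$
Since $|\mathsf e|\le R$, the solution exists for all $u$. Put
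$$\Omega=\int_0^\beta\Big[\int_0^\tau\mathsf e(u,\Lambda^u(t))\,dt+\frac{\mathsf e(u,\Lambda^u(\tau))-\mathsf e(u,0)}2\Big]du .$$

**Theorem 3.6.** *Let $p=1$ and $\psi=\beta$, and let $\mathrm{BP}$ be the beta process with $c=1/2$ and $k=1$. The improper prior*
$$\mathcal I^{1/2}\,e^{\Omega}\,d\beta\;\mathrm{BP}(d\Lambda)\;\Pi_1(dG,dH)$$
*satisfies* (4) *at every true distribution that satisfies* (A1)–(A4). *Its posterior is proper outside an event of probability $O(n^{-N})$, for every $N$.*

## 4. Proofs of the main results

Call an event *negligible* if its probability is $O(n^{-N})$ for every $N$. When auxiliary variables are present, $O_*$ refers to their joint law with the data. By Markov's inequality, such a bound also holds conditionally on the data, outside a negligible event. Adding $O_*(n^{-1})$ to a statistic changes expansions like those above by $O(n^{-1+\varepsilon})$.

Let $\mathbb P_n$ be the empirical measure. We use two standard facts.

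(F1) For bounded $f$, the averages $\mathbb P_n\{f(D)Y(t)\}$ and $\mathbb P_n\{f(D)1(T\le t)\}$ differ from their means by $O_*(n^{-1/2})$, uniformly in $t$.

(F2) A V-statistic of degree $j$ with a bounded, completely degenerate kernel has all $L^q$ norms of order $n^{-j/2}$. Indeed, in the expansion of an even moment, every term in which some index occurs exactly once vanishes.

By (F1), $S(t,\beta)\asymp n$ for $t\le\tau$ and bounded $\beta$, outside a negligible event. By (F1) and the concavity of $l_n$, the differences $\hat\theta-\theta_0$, $J(\hat\beta)-I$, $\hat e-e$, $\hat g-g$ and $\hat\sigma-\sigma$ are all $O_*(n^{-1/2})$ in the supremum norm. We also use the identities
$$\begin{aligned}\langle h^3\rangle&=\langle(b^T\tilde Z)^3\rangle+3\langle\zeta(b^T\tilde Z)^2\rangle+\langle\zeta^3\rangle,\\ \int g\eta^2d\Lambda_0&=\langle\zeta^3\rangle-2\int g\zeta\,b^Te\,d\Lambda_0+\int g(b^Te)^2d\Lambda_0 .\end{aligned}\tag{5}$$

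**Lemma 1.** *Let $X_1,X_2,\dots$ be at most $2n$ independent variables, and let*
$$\mathcal T=n^{-1/2}\sum_ia_i(X_i)+n^{-3/2}\sum_{i,j}b_{ij}(X_i,X_j).$$
*Suppose that $\mathrm Ea_i=0$ and that, for $i\neq j$, $b_{ij}$ has mean zero given either argument. Suppose that for each $q$ the $L^q$ norms of all $a_i$ and $b_{ij}$ are at most $C_q$. Suppose also that, for some $c>0$, at least $cn$ indices $j$ satisfy $|\mathrm Ee^{ita_j}|\le e^{-c\min(t^2,1)}$ for all $t$. Put*
$$\varsigma^2=n^{-1}\sum\mathrm Ea_i^2,\qquad\mu=n^{-1}\sum\mathrm Eb_{ii},\qquad\kappa=n^{-1}\sum\mathrm Ea_i^3+6n^{-2}\sum_{i\ne j}\mathrm E(a_ia_jb_{ij}).$$
*Then, uniformly in $x$ and with a constant depending only on $\varepsilon$, $c$ and $(C_q)$,*
$$\Pr(\mathcal T\le\varsigma x)=\Phi(x)-n^{-1/2}\phi(x)\Big\{\frac\mu\varsigma+\frac{\kappa(x^2-1)}{6\varsigma^3}\Big\}+O(n^{-1+\varepsilon}).$$

Let $L$ be the linear part of $\mathcal T$, and let $L_1,L_2$ be other normalized centered sums. A term $n^{-1/2}L_1L_2$ in $\mathcal T$ contributes $\mathrm E(L_1L_2)$ to $\mu$ and $\mathrm E(LL_1)\mathrm E(LL_2)+O(n^{-1})$ to $\kappa/6$. We call this the *product rule*.

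For the second lemma, put $\tilde r(t)=r(t)-\omega'(\mathbf 1_t)$ and $d_i(\beta)=w_i(\beta)/2-\tilde r(T_i)$, and let
$$m=\nabla\log\pi(\beta_0)+\nabla\omega+\tfrac12\langle w\tilde Z/s\rangle-\int e\,(k\,dt-\tilde r\,d\Lambda_0),\tag{6}$$
$$v(x)=I^{-1}\big\{m-\tfrac13\langle\lambda\tilde Z\rangle-\tfrac16\langle\tilde Z(x^T\tilde Z)^2\rangle\big\}.$$

**Lemma 2.** *Given the data, let $\xi\sim N(0,J(\hat\beta)^{-1})$, let the $E_i$ be standard exponential, and let $\Gamma$ be a gamma process with shape measure $k(t)dt$ and unit scale, all independent. The posterior is within total variation distance $O_*(n^{-1})$ of the law of*
$$\beta=\hat\beta+\frac{\xi}{\sqrt n}+\frac{v(\xi)}n,\qquad\Lambda(t)=\sum_{i\in\mathcal F,\,T_i\le t}\frac{E_i}{S_i(\beta)-d_i(\beta)}+\int_0^t\frac{d\Gamma(u)}{S(u,\beta)}.\tag{7}$$
*The bound is uniform over families of tilts as in Theorem* 3.1.

In the next two subsections we divide $\psi$ by the constant $\sigma$, so that $\sigma=1$.

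### 4.1. Proof of Theorem 3.1

By Lemma 2 we may take $\theta$ to be given by (7). Uniformly in $i\in\mathcal F$, with functions of time evaluated at $T_i$,
$$\frac{S_i(\hat\beta)}{S_i(\beta)-d_i(\beta)}=1-(\beta-\hat\beta)^T\hat e+\frac1n\Big\{\frac{(\xi^Te)^2-\xi^TV\xi}2+\frac{d_i(\beta_0)}s\Big\}+O_*(n^{-3/2}).$$
Let
$$W(t)=\sqrt n\sum_{i\in\mathcal F,\,T_i\le t}\frac{E_i-1}{S_i(\hat\beta)},\qquad\mathbb X_n=\Big(\xi,\ W-\xi^T\int_0^\cdot e\,d\Lambda_0\Big).$$
Burkholder's inequality gives $\|\mathbb X_n\|=O_*(1)$ and $\sqrt n(\theta-\hat\theta)=\mathbb X_n+O_*(n^{-1/2})$. Taylor expansion of $\psi$ at $\hat\theta$, together with (F1), now yields
$$\sqrt n(\psi-\hat\psi)=L+n^{-1/2}\Big(Q+c_0+\int\zeta\,d\Gamma\Big)+O_*(n^{-1}),$$
where $L=\hat c^T\xi+\int\hat g\,dW$ and
$$\begin{aligned}Q={}&-\tfrac16\langle b^T\tilde Z(\xi^T\tilde Z)^2\rangle-\xi^T\!\int ge\,dW+\tfrac12\int g(\xi^Te)^2d\Lambda_0-\tfrac12\langle\zeta(\xi^T\tilde Z)^2\rangle+\tfrac12\psi''(\mathbb X_n,\mathbb X_n),\\ c_0={}&b^Tm-\tfrac13\langle\lambda\,b^T\tilde Z\rangle+\tfrac12\langle w\zeta/s\rangle-\int\zeta\tilde r\,d\Lambda_0 .\end{aligned}$$

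Condition on the data, and write $\xi$ as a normalized sum of $n$ independent copies of itself. Then $L+n^{-1/2}Q$ has the form in Lemma 1, with $\varsigma=\hat\sigma$ exactly. The hypotheses of the lemma hold with fixed constants outside a negligible event. If $b\ne0$, the normal summands supply the bound on characteristic functions. If $b=0$, then $\langle\zeta^2\rangle=1$. In that case $|\hat g(T_i)|$ is bounded away from zero for at least $cn$ failures, and the exponential summands supply the bound.

The variable $\int\zeta\,d\Gamma$ is independent of $L$ and $Q$ and has finite variance. Averaging the expansion over it amounts, up to $O(n^{-1})$, to replacing it by its mean $\int\zeta k\,dt$.

It remains to identify the coefficients up to $O_*(n^{-1/2})$. To this accuracy $\mathbb X_n$ has the covariance of $\mathbb X$, and $\xi$ is independent of $W$. Therefore
$$\mathrm EQ+c_0+\int\zeta k\,dt=B+b^Tm+\tfrac12\langle w\zeta/s\rangle+\int\zeta(k\,dt-\tilde r\,d\Lambda_0)=B+P .$$
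The last step uses (6) and $\omega'(x_h)=b^T\nabla\omega+\int\omega'(\mathbf 1_t)\eta\,d\Lambda_0$.

To the same accuracy, $\mathrm E(L\xi)=b$ and $\mathrm E(LW)=\int_0^\cdot\zeta\,d\Lambda_0$, so that $\mathrm E(L\mathbb X_n)=x_h$. Since $\mathrm E(E_i-1)^3=2$, the product rule gives
$$\kappa=2\langle\zeta^3\rangle-\langle(b^T\tilde Z)^3\rangle-6\int g\zeta\,b^Te\,d\Lambda_0+3\int g(b^Te)^2d\Lambda_0-3\langle\zeta(b^T\tilde Z)^2\rangle+3\psi''(x_h,x_h).$$
By (5), this equals $3a-\langle h^3\rangle=\gamma$.

The tilt enters the empirical averages only through $\omega'(\mathbf 1_t)$, whose variation is at most $\|\omega'\|$. Integration by parts and (F1) therefore give the stated uniformity. □

### 4.2. Proof of Theorem 3.2

Let $s_n=S(\cdot,\beta_0)/n$ and $e_n=\nabla\log S(\cdot,\beta_0)$. The statistics below are integrals, against $d\mathbb P_nM$ or the empirical distribution of the failures, of smooth functions of averages $\mathbb P_n\{f(Z)Y(t)\}$. We expand each integrand around the means of these averages, and split the integrator into its mean and a centered part. The terms of order $j$ are then degenerate V-statistics of degree $j$ with bounded kernels. By (F1) and (F2), stopping at order $j$ leaves an error $O_*(n^{-(j+1)/2})$.

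In particular, each coordinate of $\hat\theta-\theta_0$ equals that of $\mathbb P_n\chi$ up to $O_*(n^{-1})$, where
$$\chi=\Big(I^{-1}\ell_{\tilde Z},\ \int_0^\cdot\frac{dM}s-\ell_{\tilde Z}^TI^{-1}\int_0^\cdot e\,d\Lambda_0\Big).$$
Outside one negligible event, the moment bounds for these errors are uniform over the coordinates. They may therefore be integrated against the measure in (B1). The process $\chi$ has the covariance of $\mathbb X$, and $\mathrm E(\ell_h\chi)=x_h$.

On $\{Y(t)=1\}$ we have $\int_{[0,t)}f_1\,dM=-w\int_0^tf_1\,d\Lambda_0$. The martingale property and Itô's formula then give
$$\mathrm E\Big(\ell_{f_1}\int f_2Yw\,d\Lambda_0\Big)=K(f_1,f_2),\qquad\mathrm E\ell_h^3=\langle h^3\rangle+3K(h,h^2).\tag{8}$$

*The numerator.* Put $y=\hat\beta-\beta_0$. Up to $O_*(n^{-3/2})$,
$$n^{-1}\nabla l_n(\beta_0)=J(\beta_0)y+\tfrac12\langle\tilde Z(y^T\tilde Z)^2\rangle,$$
$$\int g\,d(\hat\Lambda-\hat\Lambda_{\beta_0})=-y^T\!\int ge_n\,d\hat\Lambda_{\beta_0}+\tfrac12\int g\{(y^Te)^2-y^TVy\}\,d\Lambda_0 .$$
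Since $\nabla\psi=Ib+\int ge\,d\Lambda_0$, it follows that
$$\hat\psi-\psi_0=A_n-y^TR_n+Q_n+O_*(n^{-3/2}),$$
where
$$A_n=\mathbb P_n\int\{b^T(Z-e_n)+g/s_n\}\,dM,$$
$$R_n=\{J(\beta_0)-I\}b+\int ge_n\,d\hat\Lambda_{\beta_0}-\int ge\,d\Lambda_0,$$
$$Q_n=\tfrac12\Big\{\psi''(\hat\theta-\theta_0,\hat\theta-\theta_0)+\int g(y^Te)^2d\Lambda_0-\langle h(y^T\tilde Z)^2\rangle\Big\}.$$

Up to $O_*(n^{-3/2})$, $A_n-\mathbb P_n\ell_h$ is the V-statistic with kernel
$$-\int\{Y_j(t)w_j(\beta_0)h(t,Z_j)-g(t)\}\,s(t)^{-1}\,dM_i(t).$$
For $i=j$ this kernel has mean zero, because the integrand is predictable. Also, up to $O_*(n^{-1})$, $R_n$ is the centered average of
$$\int(Vb+\zeta e)\,dM+\int h\tilde ZYw\,d\Lambda_0 .$$

*The denominator.* Let $\langle f\rangle_n=\mathbb P_n\int fYe^{\hat\beta^TZ}d\hat\Lambda$ and
$$\hat h=\hat c^TJ(\hat\beta)^{-1}(Z-\hat e)+n\hat g/S(\cdot,\hat\beta).$$
Then $\hat\sigma^2=\langle\hat h^2\rangle_n$ and $\langle\hat hh\rangle_n=\psi'_{\hat\theta}(b,\int_0^\cdot\eta\,d\hat\Lambda)$. Moreover, $\hat h-h=O_*(n^{-1/2})$ and $\eta$ has bounded variation. Hence, up to $O_*(n^{-1})$,
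$$\hat\sigma^2=2\langle\hat hh\rangle_n-\langle h^2\rangle_n=2+2\psi''(\hat\theta-\theta_0,x_h)+2\int g\eta\,d(\hat\Lambda-\Lambda_0)-\langle h^2\rangle_n .$$
The influence function of $\langle h^2\rangle_n$ is
$$\int h^2Yw\,d\Lambda_0-1+\int\frac{\mathrm E(h^2Yw)}s\,dM+\langle h^2\tilde Z\rangle^TI^{-1}\ell_{\tilde Z}.$$
Its covariance with $\ell_h$ is $K(h,h^2)+\langle h^3\rangle$. So, up to $O_*(n^{-1})$, $\hat\sigma-1$ is the average of a bounded centered function whose covariance with $\ell_h$ is
$$\dot\sigma=a-\tfrac12\{\langle h^3\rangle+K(h,h^2)\}.$$

*The cumulants.* We have shown that $\sqrt n(\hat\psi-\psi_0)/\hat\sigma$ has the form in Lemma 1, up to $O_*(n^{-1})$, with $a_i=\ell_h(D_i)$. Condition (B2) gives the bound on the characteristic function. By (8), the product rule and $\mathrm E\{\ell_h\,dM(t)\}=g\,d\Lambda_0$, the quadratic terms contribute as follows.

| Term | To $\mu$ | To $\kappa/6$ |
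|---|---|---|
| $A_n-\mathbb P_n\ell_h$ | $0$ | $-K(h,h\zeta)$ |
| $-y^TR_n$ | $-K_1$ | $-\langle\zeta(b^T\tilde Z)^2\rangle-\int g\zeta\,b^Te\,d\Lambda_0-K(h,h\,b^T\tilde Z)$ |
| $Q_n$ | $B$ | $\frac12\{\psi''(x_h,x_h)+\int g(b^Te)^2d\Lambda_0-\langle h(b^T\tilde Z)^2\rangle\}$ |
| $-(\hat\sigma-1)\mathbb P_n\ell_h$ | $-\dot\sigma$ | $-\dot\sigma$ |

By (5), the first three entries of the last column add up to $a/2-\langle h^3\rangle/2-K(h,h^2)$. Including $\mathrm E\ell_h^3$ from (8), we find $\kappa=\langle h^3\rangle-3a=-\gamma$. Also, $\mu=B-K_1-\dot\sigma=-\mu_2$. A change of sign completes the proof. □

### 4.3. Proof of Theorem 3.4

If $p=1$ and $\psi=\beta$, then $g=0$, $a=0$, $h=\tilde Z/I$ and $\sigma^2=1/I$. For any $\beta_0$, the definitions reduce to
$$\frac\Delta\sigma=(\log\pi)'(\beta_0)+\omega'\Big(1,-\int_0^\cdot e\,d\Lambda_0\Big)-\int e\,(k\,dt-r\,d\Lambda_0)+\frac{\langle w\tilde Z/s\rangle}2-\frac{\langle\tilde Z^3\rangle+K(\tilde Z,\tilde Z^2)}{2I}.\tag{9}$$
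In the present case $w=1$, $e=\bar z$ and $I=\kappa_2\mathrm E(1-e^{-A})$. Moreover,
$$\langle\tilde Z^3\rangle+K(\tilde Z,\tilde Z^2)=\kappa_3\,\mathrm E\int_0^A(1-y)e^{-y}dy=\kappa_3\,\mathrm E(Ae^{-A}).$$
This proves (3).

For (i), replace $\Lambda_0$ by $c\Lambda_0$ with $c>0$. The ratio of expectations in (3) tends to $1$ as $c\to0$ and to $0$ as $c\to\infty$. The other terms are affine in $c$, so the sum cannot vanish for all $c$.

For (ii), only this ratio depends on the law of $C$. It is a weighted mean of the strictly decreasing function $A/(e^A-1)$, so it varies with that law. □

### 4.4. Proof of Theorem 3.5

Let $\Pi_0$ be the product of a standard normal prior and the gamma process with $k=r=1$. Write $\vartheta=(G,H)$, and let $\mathcal K$ be the set of true values $(\theta,\vartheta)$ allowed in the theorem. On $\mathcal K$ define
$$\mathcal X=x_h/\sigma^2,\qquad F=\Delta^0/\sigma,$$
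where $\Delta^0$ is the value of $\Delta$ for $\omega=0$. Then $\psi'(\mathcal X)=1$, and the equation $\Delta=0$ reads
$$\omega'(\mathcal X)=-F.\tag{10}$$
Our prior will be proportional to $e^{\omega(\theta,\vartheta)}\Pi_0(d\theta)\Pi_1(d\vartheta)$.

*Step 1: extension to $\mathbb B$.* Put $\bar G(t)=G[t,\tau]$. For multi-indices $|\iota|\le3$ and $j=1,2$, let
$$\mathsf m_{\iota j}(\beta,y)=\int z^\iota e^{j\beta^Tz}\exp(-ye^{\beta^Tz})\,dH(z).$$
Then $\mathrm E\{Z^\iota w^jY(t)\}=\bar G(t)\mathsf m_{\iota j}(\beta,\Lambda(t))$. By the formulas of Section 3, $\mathcal X$ and $F$ are therefore built from two ingredients.

- Functions of finitely many real arguments, such as $I\mapsto I^{-1}$. They are smooth on a neighborhood of a compact set that contains the values arising from $\mathcal K$. Note that $\sigma\ge|z|/R$, because $|z|^2=\langle h\,z^TZ\rangle$.
- Integrals, iterated at most twice, of $A(u)f(\beta,\Lambda(u))$ against $du$ or $d\Lambda(u)$. Here $A$ is an integer power of $\bar G$, possibly multiplied by $1_{[0,t_0]}$, and $f$ is a polynomial in the $\mathsf m_{\iota j}$ and $1/\mathsf m_{01}$.

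Multiply the functions of the first kind, and each $f$, by smooth compactly supported cutoffs that equal one near the relevant compact sets. Replace $\bar G$ by $\max\{\bar G,1/(2R)\}$. These changes have no effect on $\mathcal K$.

Let $f_1(\beta,y)=\int_0^yf(\beta,x)dx$, and take $A$ right-continuous. For continuous $\Lambda$ of bounded variation with $\Lambda(0)=0$,
$$\int_0^tA\,f(\beta,\Lambda)\,d\Lambda=A(t)f_1(\beta,\Lambda(t))-\int_{(0,t]}f_1(\beta,\Lambda)\,dA.\tag{11}$$
We use the right side as the definition for all $\theta\in\mathbb B$, as in the pathwise theory of equations with one driving signal [17]. The last integral in (11) is a smooth map from $\mathbb B$ to the functions of bounded variation. It can thus be absorbed into the factor $A$ when (11) is applied a second time.

In this way $\mathcal X:\mathbb B\to\mathbb B$ and $F:\mathbb B\to R$ become bounded maps with bounded derivatives of every order. The bounds are uniform in $\vartheta$.

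*Step 2: solution of* (10). In $\psi$, replace the logarithm, if present, by a compactly supported smooth function that agrees with it near $[1/R,R]$. Call the result $\bar\psi$. Add $\{1-\bar\psi'_\theta(\mathcal X)\}(z/|z|^2,0)$ to $\mathcal X$. This has no effect on $\mathcal K$, and makes $\bar\psi'_\theta(\mathcal X)=1$ everywhere.

The flow $\Theta_u$ of $\mathcal X$ exists for all $u$, and $\bar\psi(\Theta_u\theta)=\bar\psi(\theta)+u$. Let $\varrho$ be a smooth compactly supported function equal to one near $\psi(\mathcal K)$, and set
$$\omega(\theta,\vartheta)=-\varrho(\bar\psi(\theta))\int_{-\bar\psi(\theta)}^0F(\Theta_u\theta)\,du .$$
This function is jointly measurable, since the flow is a limit of Picard iterates. It is bounded together with its first two derivatives in $\theta$, uniformly in $\vartheta$. In particular, the prior is proper.

On $\mathcal K$, for small $t$, we have $\omega(\Theta_t\theta,\vartheta)=-\int_{-\bar\psi(\theta)}^tF(\Theta_u\theta)du$. Differentiation at $t=0$ gives (10).

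*Step 3: dependence on $\vartheta$.* Fix $(\theta_0,\vartheta_0)\in\mathcal K$, and let $x_h$ be its least favorable direction. Let $d(\vartheta)$ be $\|G-G_0\|_\infty$ plus the $C^2$ distances, on the support of the cutoffs, between the $\mathsf m_{\iota j}$ and their true values. We claim that
$$|\omega'(\theta_0,\vartheta)(x_h)-\omega'(\theta_0,\vartheta_0)(x_h)|\le C\min\{d(\vartheta),1\}.\tag{12}$$

Let $\mathbb B_1$ consist of the $(\beta,\Lambda)$ with $\Lambda$ continuous, of bounded variation and zero at the origin. Give it the variation norm. It contains $\theta_0$ and $x_h$. On $\mathbb B_1$ we may use the left side of (11), in which $G$ occurs only in the integrand. Thus, on bounded subsets of $\mathbb B_1$, the maps $\mathcal X$ and $F$ have bounded second derivatives. On such sets they and their first derivatives change by $O(d(\vartheta))$ when $\vartheta_0$ is replaced by $\vartheta$.

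The second component of $\mathcal X$ is the integral of a bounded function against $d\Lambda$. The flow from $\theta_0$ therefore stays bounded in $\mathbb B_1$ over bounded times. Gronwall's inequality, applied to the flow and to its linearization, proves (12).

*Step 4: the posterior.* The likelihood is a product of three factors, involving $\theta$, $G$ and $H$, respectively. So these parameters are independent a posteriori under $\Pi_0\times\Pi_1$. Under that posterior, the mean of $\min\{d(\vartheta),1\}$ is $O_*(n^{-1/2})$, for the following reasons.

- For $G$, use the representation (7) without covariates, with failures and censorings before $\tau$ interchanged.
- For $H$, the Dirichlet posterior root mean square of $(H-H_0)f$ is at most $C\|f\|_\infty n^{-1/2}+|\mathbb P_nf-H_0f|$. Apply this to the derivatives of the integrands of the $\mathsf m_{\iota j}$, and use Sobolev's inequality in $(\beta,y)$.

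As $\omega$ is bounded, the same bound holds under the tilted posterior.

Given $\vartheta$, the posterior of $\theta$ comes from a prior of the form (1), with tilt $\omega(\cdot,\vartheta)$. Theorem 3.1 applies uniformly in $\vartheta$. By (10) and (12), its coefficient is $\mu_1=\mu_2+O(\min\{d(\vartheta),1\})$. Averaging over $\vartheta$ shows that the posterior distribution function of $\sqrt n(\psi-\hat\psi)/\hat\sigma$ is $\Psi_n(x;\mu_2)+O_*(n^{-1})$. The proof of Theorem 3.3 now gives (4). □

### 4.5. Proof of Theorem 3.6

Condition (B2) holds by Example 2. We have $\mathcal I^{1/2}e^\Omega\le Re^{C|\beta|}$. By (14) in the Appendix, outside a negligible event the posterior is proper and gives exponentially small mass to the complement of a fixed interval for $\beta$.

For $\beta$ in that interval, $\mathcal I^{1/2}e^\Omega$ is bounded, and near the truth it is bounded away from zero. By Lemma 2 and the bounds in Step 4, the posterior mass outside any fixed neighborhood of $(\theta_0,\vartheta_0)$ is $O_*(n^{-1})$. We may thus take $\pi$ uniform on the interval, with $\omega=\frac12\log\mathcal I+\Omega$ in a small neighborhood and $\omega=0$ outside it.

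Both $\mathcal I$ and $\Omega$ are integrals of smooth functions of $(\beta,\Lambda(t))$ against finite measures. So (C2) holds uniformly in $\vartheta$. Inequality (12) holds as well: $\Lambda_0$ and $x_h$ have bounded variation, so integrals against $G-G_0$ can be integrated by parts.

It remains to check that (9) vanishes. Consider the direction $(1,-\int_0^\cdot e\,d\Lambda_0)$. Along it, the logarithmic derivative of $w\,d\Lambda$ is $\tilde Z$, and that of $e^{-w\Lambda(t)}$ is $-w\int_0^t\tilde Z\,d\Lambda_0$. The change in $e$ does not affect $\mathcal I$ to first order. Hence the derivative of $\mathcal I$ is $\langle\tilde Z^3\rangle+K(\tilde Z,\tilde Z^2)$, and $\frac12\log\mathcal I$ cancels the last term of (9).

The direction is tangent to the curve $u\mapsto(u,\Lambda^u)$. So the derivative of $\Omega$ is $\int e\,dt+\{e(\tau)-e(0)\}/2$. Differentiation of (2) in $y$ gives $\langle w\tilde Z/s\rangle=e(0)-e(\tau)$. Since $k=1$ and $r=0$, the remaining terms of (9) cancel. Step 4 above completes the proof. □

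## Appendix: Proofs of the lemmas

**Proof of Lemma 1.** We use the characteristic function method for U-statistics; see [1]. The diagonal terms equal $n^{-1/2}\mu+O_*(n^{-1})$, so we may remove them and take $\mu=0$. Write $\mathcal T=L+Q$ for the linear and quadratic parts. Then $\mathrm EQ^2=O(n^{-1})$, and $\varsigma$ is bounded away from zero and infinity. Fix a small $\varepsilon>0$. By Esseen's smoothing inequality, it suffices to compare Fourier transforms for $|t|\le n^{1-\varepsilon}$.

Let $|t|\le n^\varepsilon$. Then $\mathrm Ee^{it\mathcal T}=\mathrm E\{e^{itL}(1+itQ)\}+O(t^2/n)$. By degeneracy,
$$\mathrm E(b_{jl}e^{itL})=\mathrm E\big\{b_{jl}(e^{ita_j/\sqrt n}-1)(e^{ita_l/\sqrt n}-1)\big\}\prod_{j'\ne j,l}\mathrm Ee^{ita_{j'}/\sqrt n}.$$
Taylor expansion gives
$$\mathrm Ee^{it\mathcal T}=e^{-\varsigma^2t^2/2}\Big\{1+\frac{\kappa(it)^3}{6\sqrt n}\Big\}+O\Big(\frac{t^2+t^6}n\Big).$$
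This range contributes $O(n^{-1+6\varepsilon})$ to Esseen's integral.

Let $n^\varepsilon\le|t|\le n^{1-\varepsilon}$. Choose $N=\lceil n^\varepsilon\max(n/t^2,1)\rceil=o(n)$ indices that satisfy the bound on characteristic functions. Let $Q_1$ collect the terms of $Q$ that involve a chosen index. List the chosen indices first, and group the terms of $Q_1$ by their larger index. This gives a martingale, and two applications of Burkholder's inequality show that $\|Q_1\|_q=O(\sqrt N/n)$. Hence $\|tQ_1\|_q=O(n^{-\varepsilon/2})$.

Expand $e^{itQ_1}$ to order $q-1$. The expected remainder is $O(n^{-q\varepsilon/2})$. Each monomial of the expansion involves at most $2q$ variables. So at least $N-2q$ chosen variables occur only in $e^{itL}$, and they contribute a factor of modulus at most
$$\exp\{-c(N-2q)\min(t^2/n,1)\}\le e^{-cn^\varepsilon/2}.$$
The number and size of the monomials are polynomial in $n$. As $q$ is arbitrary, $|\mathrm Ee^{it\mathcal T}|=O(n^{-2})$ in this range. The same is true of the transform of the approximation. Since $\varepsilon$ is arbitrary, the lemma follows. □

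**Proof of Lemma 2.** We work outside a negligible event, and begin with $\omega=0$.

*Bounded $\beta$.* Let $\beta$ lie in a fixed ball. By (C1), for $y\le1$,
$$(e^{w_iy}-1)u_{T_i}(y)/y=w_ie^{d_iy}\{1+O(y^2)\}.$$
The range $y>1$ contributes $O(e^{-cn})$ to $m_i$. Hence
$$m_i=w_i(S_i-d_i)^{-1}\{1+O(n^{-2})\},$$
and the jump at $T_i$ is within total variation distance $O(n^{-2})$ of $E_i/(S_i-d_i)$. These distances add up to $O(n^{-1})$.

The Lévy measure of the remaining part of $\Lambda$ differs from $k(t)e^{-S(t,\beta)y}y^{-1}dy\,dt$ by a signed measure of total variation $O(n^{-1})$. So that part can be coupled with $\int d\Gamma/S$, with failure probability $O(n^{-1})$.

Finally, $\int_0^\infty e^{-xy}u_t(y)dy=x^{-1}+O(x^{-2})$ as $x\to\infty$. Integration in $x$ gives $\rho_n(\beta)=\text{const}+\int k\log S(t,\beta)\,dt+O(n^{-1})$. Thus the posterior density of $\beta$ on the ball is proportional to
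$$\pi(\beta)\exp\Big\{l_n(\beta)+\sum_{i\in\mathcal F}\frac{d_i(\beta)}{S_i(\beta)}-\int k\log\frac{S(t,\beta)}n\,dt+O(n^{-1})\Big\}.\tag{13}$$

*Tails.* We use the concave majorant introduced in [11]. Condition (C1) implies $\int e^{-xy}u_t(y)dy\le C/x$ for all $x>0$. Hence $m_i\le Cw_i/(S_i-w_i)$ for every $\beta$.

The function $l_n^+=\sum_{\mathcal F}\log\{w_i/(S_i-w_i)\}$ is concave, and it differs from $l_n$ by $O(1)$ on bounded sets. On the sphere $|\beta-\beta_0|=1$ we have $l_n(\beta)\le l_n(\beta_0)-2cn$ for some $c>0$. By concavity, and because $\rho_n\ge0$,
$$e^{-\rho_n(\beta)}\prod_{i\in\mathcal F} m_i(\beta)\le\exp\{l_n(\beta_0)+Cn-cn|\beta-\beta_0|\},\qquad|\beta-\beta_0|\ge1.\tag{14}$$
Since $\rho_n=O(\log n)$ on bounded sets, the normalizing constant is at least $n^{-C}e^{l_n(\hat\beta)}$. So the posterior mass outside a large fixed ball is exponentially small.

Inside the ball, the exponent in (13) is $l_n+O(1)$. By concavity of $l_n$, the set $\{\sqrt n|\beta-\hat\beta|>n^\varepsilon\}$ has mass at most $n^Ce^{-cn^{2\varepsilon}}$ for small $\varepsilon$. We discard this set.

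*The tilt.* Since $\omega$ is bounded, tilting multiplies total variation distances by at most a constant. We may therefore tilt the approximating law. Let $y_i$ denote its jump at $T_i$, and compare $e^\omega$ with
$$\exp\Big\{\beta^T\nabla\omega+\sum_{i\in\mathcal F}\omega'(\mathbf 1_{T_i})\,y_i\Big\}.$$
Tilting by the latter keeps the jumps independent and exponential given $\beta$. Its only effects are to replace $r$ by $\tilde r$, both in their rates and in (13), and to multiply $\pi$ by $e^{\beta^T\nabla\omega}$.

Under either tilted law, $\|\theta-\theta_0\|=O_*(n^{-1/2})$ and $\int d\Gamma/S=O_*(n^{-1})$. By (C2), the ratio of the two tilts is then a constant times $1+O_*(n^{-1})$. So the two laws are within total variation distance $O_*(n^{-1})$, uniformly over the stated families.

*The law of $\beta$.* Consider the logarithm of the tilted version of (13), without $l_n$ and the $O(n^{-1})$ term. Its Hessian is bounded near $\beta_0$. By (F1), its gradient at $\hat\beta$ is $m+O_*(n^{-1/2})$. Let $\phi_n$ be the density of $\xi$. For $|x|\le n^\varepsilon$, the density of $x=\sqrt n(\beta-\hat\beta)$ is therefore
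$$\phi_n(x)\Big[1+n^{-1/2}\big\{m^Tx-\tfrac16\langle(x^T\tilde Z)^3\rangle\big\}+O(n^{-1+C\varepsilon})\Big].$$
No renormalization is needed, because the polynomial in braces is odd.

On the same set, a change of variables shows that $\xi+n^{-1/2}v(\xi)$, restricted to $|\xi|\le 2n^\varepsilon$, has density
$$\phi_n(x)\big[1+n^{-1/2}\{x^TIv(x)-\operatorname{div}v(x)\}+O(n^{-1+C\varepsilon})\big].$$
Since $\operatorname{div}v(x)=-\frac13\langle\lambda\,x^T\tilde Z\rangle$, the two polynomials are equal. As $\varepsilon$ is arbitrary, the lemma follows. □
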